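# A short proof that feasible limit points of the safeguarded augmented Lagrangian method satisfy DCAKKT

Claude

*Autonomous unpublished manuscript*

**Abstract**

For optimization problems with continuously differentiable data, Prado, Santos and Simões proved that every feasible limit point of the safeguarded augmented Lagrangian method satisfies the Domain Complementary Approximate Karush-Kuhn-Tucker (DCAKKT) condition. This note gives a short, self-contained proof of that theorem under the same hypotheses. The radius in the DCAKKT condition is chosen so that only constraints whose gradients vanish at the limit point can violate its sign rule infinitely often. One argument then covers equalities and inequalities, with bounded or unbounded penalty parameters. Their companion theorem, which adds complementarity in the image space under a Kurdyka-Łojasiewicz inequality, follows in a few more lines.

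**Keywords:** Augmented Lagrangian method, sequential optimality conditions, domain complementarity.

**AMS Classification:** 90C46, 90C30, 65K05

## 1 Introduction

We consider the safeguarded augmented Lagrangian method for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le 0,\quad h(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ of class $C^1$. No constraint qualification is assumed.

In this generality, a feasible limit point need not satisfy the Karush-Kuhn-Tucker (KKT) conditions, and convergence is described by sequential optimality conditions instead. The Approximate KKT condition [2] and the Approximate Gradient Projection condition [8] are the classical ones. Later refinements control the products of multipliers and constraint values [4, 10], or the signs of the dominant multipliers [1]. A condition formulated from the augmented Lagrangian iteration itself is studied in [3].

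Building on a condition for nonsmooth problems [7], Prado, Santos and Simões [9] introduced DCAKKT. It allows a multiplier and its constraint to have opposite signs only if the constraint vanishes within distance $\epsilon_k$ of the current point. The radius $\epsilon_k$ must tend to zero, even after multiplication by the norm of the multipliers. Their main result [9, Theorem 3.1] states that feasible limit points of the safeguarded method satisfy DCAKKT.

Their proof, the only one known to us, uses a radius of order $1/\rho_k$, where $\rho_k$ is the penalty parameter, and discards the multipliers that violate the sign rule. This radius has two costs. First, it does not tend to zero when $\rho_k$ is bounded, so that case requires a separate route through the KKT conditions. Second, it may discard multipliers of constraints whose limiting gradient is nonzero. These must be shown to vanish asymptotically, which takes Taylor expansions with tailored steps, for the inequalities and for each sign of the equality multipliers.

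We keep from [9] the idea of discarding multipliers, and the observation that this is harmless when the multiplier is bounded and the constraint gradient tends to zero. Our contribution is a radius for which this is the only case that occurs. It is large compared with every constraint value of the wrong sign, yet small compared with the reciprocal of the multiplier norm. Both costs then disappear, and the proof needs only the intermediate and mean value theorems.

Section 2 recalls the optimality conditions. Section 3 states the algorithm, proves the main theorem and its companion [9, Theorem 3.2], and shows by an example that the computed multipliers cannot always be left unchanged. Section 4 concludes. All numbering and comparisons involving [9] refer to its version of March 31, 2022.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, and $\mathcal B[x,\epsilon]$ is the closed Euclidean ball of radius $\epsilon$ about $x$;
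- $v_+$ is the componentwise positive part of $v$, and $I_\ell=\{1,\dots,\ell\}$;
- $g=(c,h)$ collects all the constraints, and $J_g$ is its Jacobian;
- $y=(\mu,\lambda)\in\mathbb R^p_+\times\mathbb R^q$ collects all the multipliers;
- $\mathcal L(x,y)=f(x)+y^Tg(x)$ is the Lagrangian.

## 2 The domain complementary optimality conditions

The following definitions are those of [9, Definitions 2.1–2.3].

**Definition 2.1.** *For $x\in\mathbb R^n$ and $\epsilon>0$, let*

$$\begin{aligned}
\mathcal I_\epsilon(x)&:=\{i\in I_p:\ c_i(z)\ge0\text{ for some }z\in\mathcal B[x,\epsilon]\},\\
\mathcal J_\epsilon(x)&:=\{j\in I_q:\ h_j(z)=0\text{ for some }z\in\mathcal B[x,\epsilon]\}.
\end{aligned}$$

**Definition 2.2** (DCAKKT and DICAKKT)**.** *A feasible point $x^*$ of (1) satisfies DCAKKT if there are points $x^k\to x^*$, positive radii $\epsilon_k\downarrow0$ and multipliers $y^k=(\mu^k,\lambda^k)\in\mathbb R^p_+\times\mathbb R^q$ such that*

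$$\nabla_x\mathcal L(x^k,y^k)\to0, \tag{2}$$

$$\mu_i^k=0\ \text{ for } i\in I_p\setminus\mathcal I_{\epsilon_k}(x^k),\qquad \lambda_j^kh_j(x^k)\ge0\ \text{ for } j\in I_q\setminus\mathcal J_{\epsilon_k}(x^k), \tag{3}$$

$$\epsilon_k\|y^k\|_\infty\to0. \tag{4}$$

*It satisfies the Domain-and-Image Complementary Approximate KKT (DICAKKT) condition if these sequences can be chosen so that, in addition,*

$$y_i^kg_i(x^k)\to0\quad\text{for every } i\in I_{p+q}. \tag{5}$$

To obtain (3), it suffices to check one rule for all $i\in I_{p+q}$:

$$y_i^kg_i(x^k)<0\quad\Longrightarrow\quad g_i\text{ has a zero in }\mathcal B[x^k,\epsilon_k]. \tag{6}$$

For equalities, (6) is the contrapositive of the requirement in (3). For an inequality with $i\notin\mathcal I_{\epsilon_k}(x^k)$, the function $c_i$ is negative on the whole ball, so (6) excludes $\mu_i^k>0$.

## 3 DCAKKT at limit points of the safeguarded augmented Lagrangian method

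We state the algorithm analyzed in [9], which comes from [6]. Since the results concern infinite runs, the termination test is omitted. Every infinite run with that test is also a run of the scheme below.

---

**Algorithm ALM**

**Step 0** Fix $\lambda_{\min}<\lambda_{\max}$, $\mu_{\max}>0$, $\gamma>1$, $r\in(0,1)$ and tolerances $\theta_k\downarrow0$. Put $Y=[0,\mu_{\max}]^p\times[\lambda_{\min},\lambda_{\max}]^q$. Take $\bar y^1=(\bar\mu^1,\bar\lambda^1)\in Y$, $\rho_1>0$ and $k=1$.

**Step 1** Compute $x^k$ with $\|\nabla_x\mathcal L(x^k,y^k)\|\le\theta_k$, where $y^k=(\mu^k,\lambda^k)$ is given by

$$\mu^k=\big(\bar\mu^k+\rho_kc(x^k)\big)_+,\qquad \lambda^k=\bar\lambda^k+\rho_kh(x^k).$$

**Step 2** Form the residual $w^k=(V^k,h(x^k))$, where $V_i^k=\max\{c_i(x^k),-\bar\mu_i^k/\rho_k\}$ for $i\in I_p$.

**Step 3** Keep $\rho_{k+1}=\rho_k$ if $k=1$ or $\|w^k\|_\infty\le r\|w^{k-1}\|_\infty$, and take $\rho_{k+1}=\gamma\rho_k$ otherwise. Let $\bar y^{k+1}=(\bar\mu^{k+1},\bar\lambda^{k+1})$ be the projection of $y^k$ onto $Y$. Increase $k$ by one and return to Step 1.

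---

Put $B:=\max\{\mu_{\max},|\lambda_{\min}|,|\lambda_{\max}|\}>0$. Since $(\bar\mu_i^k+\rho_kc_i(x^k))_+=\bar\mu_i^k+\rho_kV_i^k$, the definitions give

$$y^k=\bar y^k+\rho_kw^k,\qquad \|\bar y^k\|_\infty\le B,\qquad w_i^k=g_i(x^k)\ \text{ whenever } y_i^k\ne0. \tag{7}$$

**Theorem 3.1** ([9, Theorem 3.1])**.** *Let $f$, $c$ and $h$ be continuously differentiable. Every limit point $x^*$ of a sequence generated by ALM that is feasible for (1) satisfies DCAKKT.*

*Proof.* Choose an infinite set $\mathcal K\subset\mathbb N$ along which $x^k\to x^*$, and take all limits along $\mathcal K$. We have $w^k\to0$. Indeed, if $\rho_k$ is eventually constant, then $\|w^k\|_\infty$ eventually decays geometrically by Step 3. Otherwise $\rho_k\to\infty$, and $w^k\to(c(x^*)_+,h(x^*))=0$.

*The radius.* Define the positive numbers

$$\tau_k:=\sqrt{\|w^k\|_\infty+1/k},\qquad \epsilon_k:=\frac{\tau_k}{B+\rho_k\tau_k^2}. \tag{8}$$

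Then $\epsilon_k\le\tau_k/B\to0$, and (7) gives $\epsilon_k\|y^k\|_\infty\le\tau_k\to0$.

Let $D_k$ be the set of indices $i$ for which (6) fails, and obtain $\tilde y^k$ from $y^k$ by setting the components in $D_k$ to zero. The multipliers $\tilde y^k\in\mathbb R^p_+\times\mathbb R^q$ satisfy (4) and (6), hence also (3). It remains to prove (2) for them.

*The discarded multipliers are bounded.* Let $i\in D_k$. By (7), $g_i(x^k)=w_i^k$ and $\bar y_i^k=y_i^k-\rho_kg_i(x^k)$. As $y_i^k$ and $g_i(x^k)$ have opposite signs,

$$|y_i^k|+\rho_k|g_i(x^k)|=|\bar y_i^k|\le B. \tag{9}$$

Together with $|g_i(x^k)|\le\tau_k^2$, this also yields

$$\frac{|g_i(x^k)|}{\epsilon_k}=\frac{B|g_i(x^k)|}{\tau_k}+\tau_k\rho_k|g_i(x^k)|\le2B\tau_k. \tag{10}$$

*Their constraint gradients vanish at $x^*$.* Suppose that $i\in D_k$ for infinitely many $k\in\mathcal K$. Among these, take infinitely many for which $g_i(x^k)$ has the same sign $s\in\{-1,1\}$. For such $k$, the function $sg_i$ has no zero in $\mathcal B[x^k,\epsilon_k]$, so it is positive there. Given a unit vector $d$, the mean value theorem provides $\xi^k\in\mathcal B[x^k,\epsilon_k]$ with

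$$0<\frac{s\,g_i(x^k+\epsilon_kd)}{\epsilon_k}=\frac{|g_i(x^k)|}{\epsilon_k}+s\nabla g_i(\xi^k)^Td .$$

By (10) and $\xi^k\to x^*$, passing to the limit gives $s\nabla g_i(x^*)^Td\ge0$. Since $d$ is arbitrary, $\nabla g_i(x^*)=0$.

Thus, for large $k\in\mathcal K$, every $i\in D_k$ has $\nabla g_i(x^*)=0$. By Step 1 and (9),

$$\|\nabla_x\mathcal L(x^k,\tilde y^k)\|\le\theta_k+B\sum_{i:\ \nabla g_i(x^*)=0}\|\nabla g_i(x^k)\|\longrightarrow0 .$$

This is (2). Passing to a subsequence on which $\epsilon_k$ decreases completes the proof. □

**Remark 3.1.** The first identity in (7) and the limit $w^k\to0$ are standard; see [6] and [5, Remark 2.1 and the proof of Theorem 3.3]. The boundedness of multipliers of the wrong sign is used in [9] and also underlies the sign control in [1]. The new ingredient is the radius (8), with the resulting estimate (10).

The same sequences give the companion result. Its hypothesis concerns the infeasibility measure

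$$\Phi(x):=\tfrac12\big(\|c(x)_+\|^2+\|h(x)\|^2\big).$$

The argument is that of Andreani, Martínez and Svaiter [4], also followed in [9].

**Theorem 3.2** ([9, Theorem 3.2])**.** *Under the hypotheses of Theorem 3.1, suppose also that*

$$|\Phi(x)-\Phi(x^*)|\le\varphi(x)\|\nabla\Phi(x)\| \tag{11}$$

*for all $x$ near $x^*$, where $\varphi(x)\to0$ as $x\to x^*$. Then $x^*$ satisfies DICAKKT.*

*Proof.* Keep the sequences of the preceding proof. Since $|\tilde y_i^k|\le|y_i^k|$, it suffices to prove (5) for $y^k$. Put $v^k:=(c(x^k)_+,h(x^k))$. The positive part is nonexpansive, so $\|y^k-\rho_kv^k\|_\infty\le B$. Therefore

$$\rho_k\nabla\Phi(x^k)=\nabla_x\mathcal L(x^k,y^k)-\nabla f(x^k)+J_g(x^k)^T(\rho_kv^k-y^k)$$

is bounded along $\mathcal K$. As $\Phi(x^*)=0$, inequality (11) gives $\rho_k\Phi(x^k)\to0$. If $y_i^k\neq0$, then (7) and $|v_i^kg_i(x^k)|=(v_i^k)^2$ imply

$$|y_i^kg_i(x^k)|\le\big(B+\rho_k|v_i^k|\big)|g_i(x^k)|\le B\|w^k\|_\infty+2\rho_k\Phi(x^k).$$

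The last expression also bounds $|y_i^kg_i(x^k)|$ when $y_i^k=0$, and it tends to zero. □

One may ask whether a still better radius would make it unnecessary to modify the multipliers. The next example shows that it would not, even for polynomial data.

**Example 3.1** (the computed primal-dual pairs need not certify DCAKKT)**.** Consider

$$\min_{x\in\mathbb R^2}\ -2x_2\quad\text{s.t.}\quad x_1^4=0,\quad x_2^2=0.$$

Take $\lambda_{\max}=-\lambda_{\min}=4$, $\bar\lambda^1=(-4,0)$, $\rho_1=1$, $\gamma=8$, $r=1/8$ and $\theta_k=80\cdot2^{-k}$. Let $x^k=(t_k,t_k)$, where $t_1=1$ and $t_k=2^{2-k}$ for $k\ge2$.

Since $\|w^k\|_\infty=t_k^2$, the test in Step 3 fails for every $k\ge2$. Hence $\rho_k=t_k^{-3}$, and

$$\lambda_1^k=-4+\sum_{\ell=1}^kt_\ell\in[-3,-1),\qquad \lambda_2^k=\bar\lambda_2^k+\frac1{t_k},\qquad \bar\lambda_2^k\in[0,4].$$

The gradient $\nabla_x\mathcal L(x^k,\lambda^k)=(4\lambda_1^kt_k^3,\ 2\bar\lambda_2^kt_k)$ has norm at most $20t_k\le\theta_k$. So this is a run of ALM converging to the feasible point $0$.

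Now $\lambda_1^kh_1(x^k)<0$, and the zero set of $h_1$ is at distance $t_k$ from $x^k$. For the unmodified multipliers, (3) therefore forces $\epsilon_k\ge t_k$. But then $\epsilon_k\|\lambda^k\|_\infty\ge1$, and (4) fails along every subsequence.

## 4 Final remarks

The proof of Theorem 3.1 rests on (9): when a multiplier and its constraint have opposite signs, the safeguard bounds both the multiplier and $\rho_k$ times the constraint value. Such a value is negligible at the scale (8). For large $k$, the constraint therefore either vanishes within that radius, and its multiplier may be kept, or has zero gradient at the limit point, and its multiplier may be dropped.

The projection in Step 3 enters the proofs only through $\|\bar y^k\|_\infty\le B$. Under their stated hypotheses, both theorems thus hold for any rule that keeps the multiplier estimates in a fixed bounded subset of $\mathbb R^p_+\times\mathbb R^q$.
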